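# ON THE DETERMINISTIC OPTIMALITY OF COORDINATE DESCENT DIRECTIONS FOR SMOOTH-MINUS-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional stationarity of the difference between an $L$-smooth function and a convex function on $\mathbb{R}^n$ can be tested along the $2n$ signed coordinate directions. A method built on this test finds an $\varepsilon$-stationary point with $O(n^2T)$ function values, where $T=L\Delta/\varepsilon^2$ and $\Delta$ bounds the initial gap. It tolerates an oracle error $\delta\le\varepsilon^2/(18nL)$. We ask whether a deterministic method can do better by using other directions, derivatives, or any other local information, and show that with a slightly inexact oracle it essentially cannot. Let $T\ge2$, and let $\operatorname{polylog}$ denote a fixed polynomial in $\log(nT)$. If $n\ge\operatorname{polylog}$ and $\delta\ge\operatorname{polylog}\cdot\,\varepsilon^2/(n^2L)$, then every deterministic method needs $n^2T/\operatorname{polylog}$ queries. For fixed $K,\gamma>0$ and large $n$, it still needs $n^{2-\gamma}$ queries when $\delta\ge n^{-K}\varepsilon^2/L$. In contrast, $O(T)$ randomized queries suffice when $\delta\le\varepsilon^2/(4000nL)$. The lower bounds transfer to exact oracles when the goal is a global quadratic lower bound of the kind that the greedy feasible descent directions method certifies.

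**Key words.** stationary points, positive spanning sets, oracle complexity, deterministic methods, inexact oracles

**AMS subject classifications.** 90C26, 90C56, 90C60

## 1. Introduction.

### 1.1. Background and problem formulation.

We study the problem

$$(P)\qquad \min\{h(\mathbf x)\equiv f(\mathbf x)-g(\mathbf x):\mathbf x\in\mathbb R^n\},$$

where $n\ge2$ and the data satisfy the following conditions for known $L,\Delta>0$.

**Assumption 1.**

- $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient.
- $g:\mathbb R^n\to\mathbb R$ is convex.
- $h(\mathbf 0)-\inf h\le\Delta$.

A point $\mathbf x$ is *$\varepsilon$-stationary* if $h'(\mathbf x;\mathbf d)\ge-\varepsilon\|\mathbf d\|$ for all $\mathbf d$. Equivalently, $\|\nabla f(\mathbf x)-\mathbf v\|\le\varepsilon$ for *every* $\mathbf v\in\partial g(\mathbf x)$. The case $\varepsilon=0$ is the d-stationarity of [16]. Throughout, $T=L\Delta/\varepsilon^2$.

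Beck and Hallak [3] proved that stationarity in (P), and in its linearly constrained version, can be checked on a positive spanning set of directions. Their greedy feasible descent directions (GFD) method searches along all these directions at each iteration and, with the majorizer $u=h$, uses no derivatives. With the coordinate directions, an iteration examines $2n$ directions and can be expected to gain only about $\varepsilon^2/(nL)$, so the total cost is of order $n^2T$. This looks wasteful, and one would expect subgradients to remove at least one factor of $n$. Our question is whether they do:

*Is the finite direction test of* [3] *an optimal deterministic way to reach stationarity, even among methods that have all local information?*

The answer depends on the precision of that information.

**Definition 1.1 (oracle).** A *$\delta$-accurate oracle* for $h$ is given by a function $\tilde h=\tilde f-\tilde g$ that satisfies Assumption 1 and $\sup|\tilde h-h|\le\delta$. A query at $\mathbf y$ returns the germs of $\tilde f$ and $\tilde g$ at $\mathbf y$. The oracle is *exact* if $\tilde f=f$ and $\tilde g=g$.

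A query thus reveals values, gradients, the whole subdifferential of $\tilde g$, and all higher-order information. A method may perform arbitrary computations between queries. Its output, which need not have been queried, must be $\varepsilon$-stationary for $h$.

With an exact oracle, $2T+1$ queries suffice: step by $-\mathbf w/L$, where $\mathbf w$ is the longest vector in $\nabla f(\mathbf x)-\partial g(\mathbf x)$. This method relies on distinguishing active pieces of $g$ from almost active ones. We show that no deterministic method retains its speed under small errors. Put $\Lambda=\lceil\log(n^2T)\rceil$.

- A version of the GFD method uses $O(n^2T)$ function values if $\delta\le\varepsilon^2/(18nL)$ (Theorem 3.1).
- Every deterministic method needs $\Omega(n^2T/\Lambda^6)$ queries if $T\ge2$, $n\ge2^{10}\Lambda^5$, and $\delta\ge2^{16}\Lambda^5\varepsilon^2/(n^2L)$ (Theorem 5.1).
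- For fixed $K,\gamma>0$ and large $n$, every deterministic method needs $n^{2-\gamma}$ queries if $T\ge2$ and $\delta\ge n^{-K}\varepsilon^2/L$ (Theorem 5.2).
- A randomized method needs only $O(T)$ queries if $\delta\le\varepsilon^2/(4000nL)$ (Theorem 3.2).

The two lower bounds are the main results. The upper bounds show that they are nearly tight and that their cause is determinism.

Rates for feasible directions methods were obtained in [4] and, over general convex sets, in [10]. For smooth functions, direct search has complexity $O(n^2\varepsilon^{-2})$ [19], and Dodangeh, Vicente, and Zhang [7] showed that no choice of positive spanning set improves the factor $n^2$ in that bound. Their result does not apply to arbitrary methods. Indeed, in the smooth case finite differences need only $O(nT)$ values, which is optimal for $1\le T\le n/\log(en)$ [17], and with gradients the complexity in high dimension is $\Theta(T)$ [5].

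For general Lipschitz functions, determinism is known to be costly when seeking Goldstein stationary points [11], and the cost was recently shown to be exponential in $n$ [6, 12]. Those results do not apply to (P), where one small Clarke subgradient can be found deterministically with $O(T)$ queries. We know of no earlier lower bound for (P) that is superlinear in $n$ at fixed $T$. We also know of no earlier function class on which coordinate search was shown to be nearly optimal among deterministic methods that may use derivatives.

Our proof uses a resisting oracle [14] and entropic smoothing of a maximum [15]. Its last step hides a long vector from polynomially many probes, in the spirit of [2]. The new ingredient is an online construction of a convex function that has an approximate kink in half of all directions at *every* point queried, during almost $n^2$ or more queries.

**Paper layout.** Section 2 identifies the optimality condition certified by a positive spanning set. Section 3 contains the two upper bounds. Section 4 constructs the resisting oracle, and section 5 derives the lower bounds from it.

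**Notation.** Vectors are set in boldface, $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $t_+=\max\{t,0\}$. Logarithms are natural. The conjugate of a convex function $G$ is $G^*$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. We write $P_k=\{\boldsymbol\mu\in\mathbb R^k_+:\sum_i\mu_i\le1\}$.

## 2. Optimality conditions.

### 2.1. Quadratic majorants.

**Definition 2.1.** Let $M,\eta\ge0$. A point $\mathbf x$ is *$(M,\eta)$-stationary* if

$$h(\mathbf y)\ge h(\mathbf x)-\tfrac M2\|\mathbf y-\mathbf x\|^2-\eta\quad\text{for all }\mathbf y\in\mathbb R^n.$$

A pair $(c,\mathbf w)$ is a *majorant of $h$ at $\mathbf x$* if

$$h(\mathbf x+\mathbf d)\le h(\mathbf x)+c+\langle\mathbf w,\mathbf d\rangle+\tfrac L2\|\mathbf d\|^2\quad\text{for all }\mathbf d\in\mathbb R^n.$$

By the descent lemma, $(0,\nabla f(\mathbf x)-\mathbf v)$ is a majorant for every $\mathbf v\in\partial g(\mathbf x)$.

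**Lemma 2.1.** *Let $h$ and $\tilde h$ satisfy Assumption 1, with $\sup|h-\tilde h|\le\delta$.*

(a) *$\mathbf x$ is $(M,\eta)$-stationary if and only if every majorant at $\mathbf x$ satisfies $\|\mathbf w\|^2\le2(L+M)(c+\eta)$.*

(b) *If $h(\mathbf x)\le h(\mathbf 0)$, then every majorant at $\mathbf x$ satisfies $\|\mathbf w\|^2\le2L(c+\Delta)$.*

(c) *If $\mathbf x$ is not $\varepsilon$-stationary for $h$, then $\tilde h$ has a majorant $(2\delta,\mathbf w)$ at $\mathbf x$ with $\|\mathbf w\|>\varepsilon$. Consequently, an $(M,\eta)$-stationary point of $\tilde h$ is $\varepsilon$-stationary for $h$ whenever $\varepsilon^2\ge2(L+M)(\eta+2\delta)$.*

*Proof.* At every $\mathbf y$, the function $h$ is touched from above by a quadratic with Hessian $L\mathbf I$. Hence $h$ is the pointwise minimum of the quadratics defined by its majorants at $\mathbf x$. Part (a) now follows from

$$\min_{\mathbf d}\Big\{c+\langle\mathbf w,\mathbf d\rangle+\tfrac{L+M}2\|\mathbf d\|^2\Big\}=c-\frac{\|\mathbf w\|^2}{2(L+M)}.$$

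For (b), take $\mathbf d=-\mathbf w/L$. For (c), note that $h$ has a majorant $(0,\mathbf w)$ with $\|\mathbf w\|>\varepsilon$, so $(2\delta,\mathbf w)$ is a majorant of $\tilde h$. The last claim follows from (a). ∎

### 2.2. What a positive spanning set certifies.

Let $V$ be a finite set of unit vectors that positively spans $\mathbb R^n$. Its cosine measure is $\alpha=\min_{\|\mathbf w\|=1}\max_{\mathbf v\in V}\langle\mathbf w,\mathbf v\rangle\in(0,1)$. One iteration of the GFD method with $u=h$ and stepsize bound $r$ decreases $h$ by

$$\Gamma(\mathbf x)=\max\{h(\mathbf x)-h(\mathbf x+t\mathbf v):\mathbf v\in V,\ t\in[0,r]\}.$$

It is observed in [3, Remark 4.4] that the fixed points of this method can form a strict subset of the stationary points. The next theorem describes what they satisfy in addition. A related inequality appears in [20, Lemma 5.7], under a curvature bound on $g$ that is not needed here.

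**Theorem 2.1.** *Let $M=(\alpha^{-2}-1)L$ and $r^2\ge2\Delta/M$. Every $\mathbf x$ with $h(\mathbf x)\le h(\mathbf 0)$ is $(M,\Gamma(\mathbf x))$-stationary. Every accumulation point of the GFD method started at $\mathbf 0$ is $(M,0)$-stationary.*

*Proof.* If the first claim fails, Lemma 2.1(a) gives a majorant with $\alpha^2\|\mathbf w\|^2>2L(c+\Gamma(\mathbf x))$. By Lemma 2.1(b), $(1-\alpha^2)\|\mathbf w\|^2\le2L\Delta$, so $t=\alpha\|\mathbf w\|/L\le r$. Choose $\mathbf v\in V$ with $\langle\mathbf w,\mathbf v\rangle\le-\alpha\|\mathbf w\|$. Then

$$h(\mathbf x+t\mathbf v)-h(\mathbf x)\le c-\frac{\alpha^2\|\mathbf w\|^2}{2L}<-\Gamma(\mathbf x),$$

a contradiction. The second claim follows because $\Gamma$ is continuous and $\sum_k\Gamma(\mathbf x^k)\le\Delta$. ∎

For $V=\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ we have $\alpha=n^{-1/2}$ and $M=(n-1)L$.

## 3. Deterministic and randomized methods.

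### 3.1. Coordinate directions with finitely many stepsizes.

To count queries, we replace the exact line search of the GFD method by a list of trial steps.

**Algorithm 1** Coordinate descent directions method.

**Input.** $\eta>0$, $\mathbf x=\mathbf 0$.
**General step.**

- Step 1. For $j=0,1,\dots$, as long as $t_j=2^j\sqrt{\eta/L}$ satisfies $Lt_j^2\le4\Delta$, evaluate $\tilde h$ at the $2n$ points $\mathbf x\pm t_j\mathbf e_i$.
- Step 2. As soon as one of them has value at most $\tilde h(\mathbf x)-Lt_j^2/4$, move to it and restart Step 1. If none does, return $\mathbf x$.

**Theorem 3.1.** *Algorithm 1 returns a $(2nL,\eta)$-stationary point of $\tilde h$ after at most $1+16n\Delta/\eta$ evaluations. If $\delta\le\eta=\varepsilon^2/(18nL)$, the output is $\varepsilon$-stationary for $h$, and there are at most $1+288n^2T$ evaluations.*

*Proof.* Rescale so that $L=\eta=1$. Suppose $\mathbf x$ is not $(2n,1)$-stationary, and take a majorant with $\|\mathbf w\|^2>4n(c+1)$. Put $\rho=\|\mathbf w\|/\sqrt n$. Then $\rho>2$ and $c<\rho^2/4$, and Lemma 2.1(b) gives $\rho^2<4\Delta$. Hence some trial step $t$ lies in $(\rho/2,\rho]$. Some signed coordinate vector $\mathbf v$ satisfies $\langle\mathbf w,\mathbf v\rangle\le-\rho$, so

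$$\tilde h(\mathbf x+t\mathbf v)-\tilde h(\mathbf x)\le\frac{\rho^2}4-\rho t+\frac{t^2}2=\frac{(2t-\rho)^2}4-\frac{t^2}2\le-\frac{t^2}4 .$$

The method therefore does not stop at $\mathbf x$.

A move at level $j$ costs at most $2n(j+1)\le2n4^j$ evaluations and gains at least $4^j/4$. All moves together thus cost at most $8n\Delta$. The last sweep also costs at most $8n\Delta$, since $4^j\le4\Delta$. The second claim follows from Lemma 2.1(c). ∎

### 3.2. A randomized method.

For comparison, we analyze a randomly perturbed subgradient step. Perturbations are used to reach d-stationary points in [9]. The fact that a convex function is nearly linear near a randomly perturbed point is exploited in [13].

**Algorithm 2** Perturbed method.

**Input.** $\mathbf x^0=\mathbf 0$, $\sigma=\varepsilon/(50nL)$, $R=\lceil1200T\rceil$.
**General step** ($k=0,\dots,R-1$).

- Step 1. Independently draw a standard normal vector $\boldsymbol\xi$ and a geometric variable $\tau\in\{0,1,\dots\}$ with mean $n$. Set $\mathbf y^k=\mathbf x^k+\sigma\sqrt\tau\,\boldsymbol\xi$.
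- Step 2. Take $\mathbf w^k\in\nabla\tilde f(\mathbf y^k)-\partial\tilde g(\mathbf y^k)$ and set $\mathbf x^{k+1}=\mathbf y^k-\mathbf w^k/L$.

**Output.** One of $\mathbf y^0,\dots,\mathbf y^{R-1}$, chosen uniformly.

**Theorem 3.2.** *If $\delta\le\varepsilon^2/(4000nL)$, the output of Algorithm 2 is $\varepsilon$-stationary for $h$ with probability at least $2/3$.*

*Proof.* The function $G=\frac L2\|\cdot\|^2-\tilde h$ is convex, so $a(\mathbf y)=\mathbb E\,G(\mathbf y+\sigma\boldsymbol\xi)-G(\mathbf y)\ge0$. View $\mathbf y^k$ as the position after $\tau$ steps of a Gaussian random walk from $\mathbf x^k$. Since $\mathbb P(\tau>j)=n\,\mathbb P(\tau=j)$, telescoping along the walk gives $\mathbb E\,G(\mathbf y^k)-\mathbb E\,G(\mathbf x^k)=n\,\mathbb E\,a(\mathbf y^k)$. Step 2 decreases $\tilde h$ by at least $\|\mathbf w^k\|^2/(2L)$, so

$$\mathbb E[\tilde h(\mathbf x^{k+1})-\tilde h(\mathbf x^k)]\le\frac{\varepsilon^2}{5000L}-\mathbb E\Big[n\,a(\mathbf y^k)+\frac{\|\mathbf w^k\|^2}{2L}\Big].\tag{3.1}$$

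Suppose $\mathbf y^k$ is not $\varepsilon$-stationary for $h$, and let $(2\delta,\mathbf w)$ be the majorant from Lemma 2.1(c). If $\|\mathbf w^k\|>\varepsilon/2$, the last bracket in (3.1) exceeds $\varepsilon^2/(8L)$. Otherwise $\|\mathbf w-\mathbf w^k\|>\varepsilon/2$, and the majorants $(0,\mathbf w^k)$ and $(2\delta,\mathbf w)$ give

$$a(\mathbf y^k)\ge\mathbb E\big(\sigma\langle\mathbf w^k-\mathbf w,\boldsymbol\xi\rangle-2\delta\big)_+\ge\frac{\sigma\varepsilon}{2\sqrt{2\pi}}-2\delta\ge\frac{\varepsilon^2}{300nL}.$$

In both cases the bracket is at least $\varepsilon^2/(300L)$. Summing (3.1) over $k$ bounds the failure probability by $300/5000+300T/R<1/3$. ∎

## 4. Resisting strategies.

### 4.1. Preliminaries.

Fix a number of queries $N$. The adversary will enlarge a convex function over time without changing it at points already queried.

**Definition 4.1 (strategy).** A *strategy* assigns to every sequence $\mathbf y^1,\dots,\mathbf y^N\in\mathbb R^n$ convex functions $G_1\le\dots\le G_{N+1}$ on $\mathbb R^n$ such that

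(a) $G_k$ depends only on $\mathbf y^1,\dots,\mathbf y^{k-1}$;

(b) $G_l(\mathbf y^k)=G_k(\mathbf y^k)$ for all $l>k$.

It has *curvature* $Q>0$ and *height* $H$ if $\frac Q2\|\cdot\|^2\le G_k\le\frac Q2\|\cdot\|^2+H$ for all $k$ and all sequences.

All our strategies have a curvature and a height. Their conjugates $F_k=G_k^*$ are therefore finite, and $F_1\ge\dots\ge F_{N+1}$. A kink of $G_k$ corresponds to a flat piece of $F_k$, which motivates the next definition.

**Definition 4.2 (flatness).** Let $\beta:(0,\infty)\to[0,\infty)$. A strategy is *$(d,\beta)$-flat* if, for every query sequence, every $k\in[N]$, and every $\mathbf z\in\mathbb R^n$, there is a subspace $U$ of codimension at most $d$ such that

$$F_{N+1}(\mathbf z+\mathbf u)\le F_k(\mathbf z)+a\quad\text{for all }a>0\text{ and all }\mathbf u\in U\text{ with }\|\mathbf u\|\le\beta(a).$$

It is *$(d;b,\zeta)$-flat* if this holds for the function $\beta$ that equals $b$ on $[\zeta,\infty)$ and $0$ elsewhere.

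**Example 4.1.** The constant strategy $G_k=\frac12\|\cdot\|^2$ has curvature $1$ and height $0$. It is $(1,\beta)$-flat with $\beta(a)=\sqrt{2a}$, as one sees by taking $U=\mathbf z^\perp$.

The *sum* of two strategies gives both of them the same queries and adds their functions.

**Lemma 4.1.** *Curvatures and heights add under sums. The sum of a $(d,\beta)$-flat and a $(d',\beta')$-flat strategy is $(d+d',\max\{\beta,\beta'\})$-flat.*

*Proof.* The first claim is clear. The conjugate of $G_k+G_k'$ is the infimal convolution of $F_k$ and $F_k'$, and the infimum is attained [18, Theorem 16.4]. So its value at $\mathbf z$ is $F_k(\mathbf z^1)+F_k'(\mathbf z^2)$ for some splitting $\mathbf z=\mathbf z^1+\mathbf z^2$. Intersect the subspaces belonging to $\mathbf z^1$ and $\mathbf z^2$. Given $a$, add $\mathbf u$ to $\mathbf z^1$ if $\beta(a)\ge\beta'(a)$ and to $\mathbf z^2$ otherwise. For the unchanged summand, use that conjugates decrease with the index. ∎

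### 4.2. Lifting a strategy.

We now describe an operation that improves flatness. It raises a given strategy at unit speed while holding it down at one anchor per query. Convex hulls of many anchors would produce large affine pieces, on which stationarity could be certified. To prevent this, the hull is curved by an entropy term whose weight grows with the age of each anchor.

For the rest of this section, fix $A>0$ and integers $\Lambda\ge7$ and $p\in[n]$ with $e^\Lambda\ge\max\{N+1,n\}$. Put

$$t_i=\frac{iA}p\ \ (i\in[N]),\qquad t_{N+1}=S=A\Big(\frac Np+1\Big),\qquad\theta=\frac1{4\Lambda},\qquad\varphi(\mu)=\mu+\theta\mu\log\frac1\mu .$$

With $\varphi(0)=0$, the function $\varphi$ is continuous and concave on $[0,1]$, and $\varphi(\mu)\ge\mu$ there.

Let $\mathcal G$ be a strategy. Its *lift* $\mathcal G^+$ responds to each query $\mathbf y^k$ by passing an *anchor* $\mathbf s^k$ to $\mathcal G$ as the $k$th query of $\mathcal G$. Given $\mathbf s^1,\dots,\mathbf s^{k-1}$, let $G_k$ be the current function of $\mathcal G$, let $F_k=G_k^*$, and let $\kappa_i=G_i(\mathbf s^i)$. Define

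$$\Phi_k(\mathbf z,t,\boldsymbol\mu)=\Big(1-\sum_{i<k}\mu_i\Big)F_k(\mathbf z)+\sum_{i<k}\Big[\mu_i\big(\langle\mathbf z,\mathbf s^i\rangle-\kappa_i\big)+(t-t_i)_+\varphi(\mu_i)\Big]-t,$$

$$R_k(\mathbf z,t)=\max_{\boldsymbol\mu\in P_{k-1}}\Phi_k(\mathbf z,t,\boldsymbol\mu),\qquad F_k^+(\mathbf z)=\min_{0\le t\le t_k}R_k(\mathbf z,t),\qquad G_k^+=(F_k^+)^*.$$

The function $\Phi_k$ is convex in $(\mathbf z,t)$ and concave in $\boldsymbol\mu$. Hence $F_k^+$ is finite and convex, and it is the conjugate of $G_k^+$.

It remains to choose the anchor. The function $\Phi_k(\mathbf z,t,\boldsymbol\mu)-\langle\mathbf z,\mathbf y^k\rangle$ is continuous and convex-concave, $P_{k-1}$ is compact, and the function is coercive on $\mathbb R^n\times[0,t_k]$ when $\boldsymbol\mu=\mathbf 0$. It therefore has a saddle point $(\bar{\mathbf z},\bar t,\bar{\boldsymbol\mu})$ [8, Chapter VI, Proposition 2.2], and its saddle value is $-G_k^+(\mathbf y^k)$. Put $\bar\mu_k=1-\sum_{i<k}\bar\mu_i$. Optimality of $\bar{\mathbf z}$ allows us to choose

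$$\mathbf s^k\in\partial F_k(\bar{\mathbf z})\quad\text{such that}\quad\mathbf y^k=\sum_{i\le k}\bar\mu_i\mathbf s^i.\tag{4.1}$$

If $\bar\mu_k=0$, any subgradient serves.

**Lemma 4.2.** *$\mathcal G^+$ is a strategy. If $\mathcal G$ has curvature $Q$ and height $H$, then $\mathcal G^+$ has curvature $Q$ and height $H+S$.*

*Proof.* Property (a) holds by construction. Since $\kappa_i=G_{N+1}(\mathbf s^i)$, Fenchel's inequality gives

$$\langle\mathbf z,\mathbf s^i\rangle-\kappa_i\le F_{N+1}(\mathbf z)\le F_k(\mathbf z)\quad\text{for all }i,k,\mathbf z.\tag{4.2}$$

Thus $R_k(\mathbf z,0)=F_k(\mathbf z)$. Taking $\boldsymbol\mu=\mathbf 0$ gives $R_k(\mathbf z,t)\ge F_k(\mathbf z)-t$. Consequently $G_k\le G_k^+\le G_k+S$.

For $t\le t_k$, the $k$th anchor has $(t-t_k)_+=0$. Together with (4.2) and $F_{k+1}\le F_k$, this gives $R_{k+1}(\mathbf z,t)\le R_k(\mathbf z,t)$. Hence $G_k^+\le G_{k+1}^+$.

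To prove (b), let

$$\psi(t)=\sum_{i\le k}(t-t_i)_+\varphi(\bar\mu_i)-t.$$

By the saddle property, $\bar t$ minimizes $\psi$ on $[0,t_k]$. On $[t_k,\infty)$ the slope of $\psi$ is $\sum_{i\le k}\varphi(\bar\mu_i)-1\ge0$. So $\bar t$ minimizes $\psi$ on $[0,\infty)$. By (4.1), $F_k(\bar{\mathbf z})=\langle\bar{\mathbf z},\mathbf s^k\rangle-\kappa_k$, and evaluating the saddle value gives

$$G_k^+(\mathbf y^k)=\sum_{i\le k}\bar\mu_i\kappa_i-\psi(\bar t).$$

For $l>k$, use the weights $(\bar\mu_1,\dots,\bar\mu_k,0,\dots,0)$, which sum to one, in the definition of $R_l$. For all $\mathbf z$ and all $t\ge0$,

$$R_l(\mathbf z,t)\ge\langle\mathbf z,\mathbf y^k\rangle-\sum_{i\le k}\bar\mu_i\kappa_i+\psi(t)\ge\langle\mathbf z,\mathbf y^k\rangle-G_k^+(\mathbf y^k).$$

Hence $G_l^+(\mathbf y^k)\le G_k^+(\mathbf y^k)$, and equality holds by monotonicity. ∎

The next lemma is the core of the argument. Recent anchors are few, so they can be projected out. Old anchors may be numerous, but the entropy term limits their total contribution to the curvature of $F_k^+$.

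**Lemma 4.3 (flatness of the lift).** *Let $b>0$, $\chi\ge1$, and $0<\zeta\le A$. Suppose that $\mathcal G$ is $(d,\beta)$-flat, that $\beta(\zeta)\ge b$, and that*

$$\beta(a)\ge4\Lambda b\,\max\Big\{1,\sqrt{a/(\chi A)}\Big\}\quad\text{for all }a\in[A,S].\tag{4.3}$$

*Then $\mathcal G^+$ is $(d+5p;\,b,\,\zeta/4+\chi A/p)$-flat.*

*Proof.* Fix the queries, $k\in[N]$, and $\mathbf z$. Let $t\in[0,t_k]$ attain $F_k^+(\mathbf z)$. Let $U_0$ be the subspace that flatness of $\mathcal G$ provides for $k$ and $\mathbf z$. For $i\in[N]$ put

$$a_i=(t-t_i)_+,\qquad D_i=F_k(\mathbf z)+\kappa_i-\langle\mathbf z,\mathbf s^i\rangle.$$

By (4.2), $D_i\ge0$. Applying the first inequality of (4.2) at $\mathbf z+\mathbf u$, and then flatness, gives

$$\langle\mathbf u,\mathbf s^i\rangle\le D_i+a\quad\text{for all }a>0\text{ and }\mathbf u\in U_0\text{ with }\|\mathbf u\|\le\beta(a).\tag{4.4}$$

Since $a_i=0$ for $i\ge k$, we can write

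$$F_k^+(\mathbf z)=F_k(\mathbf z)-t+\max_{\boldsymbol\nu\in P_N}J(\boldsymbol\nu),\qquad J(\boldsymbol\nu)=\sum_{i\in[N]}\big[a_i\varphi(\nu_i)-\nu_iD_i\big].$$

Let $\boldsymbol\mu$ maximize $J$. Call an index $i$ *old* if $t_i<t-A$, *recent* if $|t_i-t|\le A$, and *late* otherwise. Denote the set of old indices by $O$. There are at most $2p+1$ recent indices.

*Step 1: consequences of the optimality of $\boldsymbol\mu$.* Since $\varphi'(0+)=\infty$, we have $\mu_i>0$ whenever $a_i>0$. Every term of $J$ is therefore differentiable at $\boldsymbol\mu$, and $\langle\nabla J(\boldsymbol\mu),\boldsymbol\nu-\boldsymbol\mu\rangle\le0$ on $P_N$. Expanding $\varphi$ exactly and discarding the nonpositive remainders of indices outside $O$ gives

$$J(\boldsymbol\nu)\le J(\boldsymbol\mu)-\sum_{i\in O}\theta a_i\Big[\nu_i\log\frac{\nu_i}{\mu_i}-\nu_i+\mu_i\Big].\tag{4.5}$$

Decreasing $\mu_i$ is feasible for $i\in O$, so $a_i\varphi'(\mu_i)\ge D_i$. Hence

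$$\rho_i:=1+\frac{D_i}{a_i}\le2+\theta\log\frac1{\mu_i}.$$

Using $\rho^2\le4e^{\rho-2}$ and Hölder's inequality, we obtain

$$\sum_{i\in O}\mu_i\rho_i^2e^{\rho_i}\le4e^2\sum_{i\in O}\mu_i^{1-2\theta}\le4e^2N^{2\theta}\le4e^{5/2}.\tag{4.6}$$

*Step 2: the subspace.* For $i\in O$ we have $a_i\in[A,S]$. Put $\mathbf q^i=\Pi_{U_0}\mathbf s^i$. Then (4.4) with $a=a_i$ gives

$$\|\mathbf q^i\|\le\frac{\rho_ia_i}{\beta(a_i)}.\tag{4.7}$$

Consider the positive semidefinite matrix

$$\mathbf W=\sum_{i\in O}\frac{\mu_ie^{\rho_i}}{2\theta a_i}\,\mathbf q^i(\mathbf q^i)^{\mathsf T}.$$

By (4.3), $a_i/\beta(a_i)^2\le\chi A/(16\Lambda^2b^2)$. Together with (4.6), (4.7), and $\Lambda\ge7$, this yields

$$\operatorname{tr}\mathbf W\le2\Lambda\cdot\frac{\chi A}{16\Lambda^2b^2}\cdot4e^{5/2}\le\frac{\chi A}{b^2}.$$

Let $U$ consist of the vectors of $U_0$ that are orthogonal to all recent anchors, to $\sum_{i\in O}\mu_i\mathbf s^i$, and to $p$ leading eigenvectors of $\mathbf W$. Its codimension is at most $d+3p+2\le d+5p$.

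Fix $\mathbf u\in U$ with $\|\mathbf u\|\le b$, and put $\xi_i=\langle\mathbf u,\mathbf s^i\rangle$. Then $\xi_i=0$ for recent $i$, and

$$\sum_{i\in O}\mu_i\xi_i=0,\qquad\mathbf u^{\mathsf T}\mathbf W\mathbf u\le\frac{\chi A}p,\qquad\frac{|\xi_i|}{\theta a_i}\le\frac{4\Lambda b\rho_i}{\beta(a_i)}\le\rho_i\quad(i\in O).\tag{4.8}$$

*Step 3: advancing the time by $\zeta$.* We have $t+\zeta\le S$ and $F_{N+1}(\mathbf z+\mathbf u)\le F_k(\mathbf z)+\zeta$. Therefore

$$F_{N+1}^+(\mathbf z+\mathbf u)\le R_{N+1}(\mathbf z+\mathbf u,t+\zeta)\le F_k(\mathbf z)-t+\max_{\boldsymbol\nu\in P_N}\sum_i\big[(t+\zeta-t_i)_+\varphi(\nu_i)+\nu_i(\xi_i-D_i-\zeta)\big].$$

For a late index, $(t+\zeta-t_i)_+=0$, and $\xi_i\le D_i+\zeta$ by (4.4). We may thus assume that its weight $\nu_i$ is zero. For the other indices use $(t+\zeta-t_i)_+\le a_i+\zeta$, and note that

$$\zeta\sum_i(\varphi(\nu_i)-\nu_i)\le\zeta\theta\log(N+1)\le\frac\zeta4 .$$

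The sum inside the maximum is then at most $J(\boldsymbol\nu)+\zeta/4+\sum_{i\in O}\nu_i\xi_i$.

We will use two scalar facts, valid for $\lambda,\mu>0$:

$$\max_{\nu\ge0}\Big\{\nu\xi-\lambda\Big[\nu\log\frac\nu\mu-\nu+\mu\Big]\Big\}=\lambda\mu(e^{\xi/\lambda}-1),\qquad e^x-1\le x+\frac{x^2}2e^{|x|}.$$

Combining them with (4.5) and (4.8) gives

$$\begin{aligned}J(\boldsymbol\nu)+\sum_{i\in O}\nu_i\xi_i&\le J(\boldsymbol\mu)+\sum_{i\in O}\theta a_i\mu_i\big(e^{\xi_i/(\theta a_i)}-1\big)\\&\le J(\boldsymbol\mu)+\sum_{i\in O}\mu_i\xi_i+\mathbf u^{\mathsf T}\mathbf W\mathbf u\\&\le J(\boldsymbol\mu)+\frac{\chi A}p .\end{aligned}$$

Hence $F_{N+1}^+(\mathbf z+\mathbf u)\le F_k^+(\mathbf z)+\zeta/4+\chi A/p$. ∎

### 4.3. Repeated lifting.

The lift need not satisfy (4.3), but adding a copy of the original strategy restores this condition. The operation can therefore be repeated with the same radius $b$.

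**Lemma 4.4.** *Let $b>0$ and $1\le\chi\le p/2$. Let $\mathcal G$ be a $(d,\beta)$-flat strategy with curvature $Q$ and height $H$ that satisfies (4.3). Then there is a strategy with curvature $(\Lambda+1)Q$ and height $(\Lambda+1)H+\Lambda S$ that is*

$$\big((\Lambda+1)d+5\Lambda p;\ b,\ 2\chi A/p\big)\text{-flat}.$$

*Proof.* Define

$$\mathcal G^0=\mathcal G,\quad\mathcal G^{j+1}=(\mathcal G^j)^++\mathcal G,\qquad\zeta_0=A,\quad\zeta_{j+1}=\frac{\zeta_j}4+\frac{\chi A}p .$$

Since $\chi\le p/2$, every $\zeta_j$ is at most $A$. By induction and Lemmas 4.1–4.3, $\mathcal G^j$ has curvature $(j+1)Q$ and height $(j+1)H+jS$, and it is $((j+1)d+5jp,\beta_j)$-flat for some $\beta_j\ge\beta$ with $\beta_j(\zeta_j)\ge b$. Finally, $4^{-\Lambda}\le1/(2n)\le\chi/(2p)$, so

$$\zeta_\Lambda\le4^{-\Lambda}A+\frac{4\chi A}{3p}\le\frac{2\chi A}p .$$

Thus $\mathcal G^\Lambda$ has the required properties. ∎

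## 5. Lower bounds for deterministic methods.

### 5.1. Hiding a descent direction.

Flatness provides a large disc of approximate subgradients at the output of a method. From $N$ queries, the method cannot exclude a further approximate subgradient that is longer by a factor of order $\sqrt{n/\log N}$.

**Lemma 5.1.** *Let $n\ge8$, $N\ge2$, and $e^\Lambda\ge N+1$. Suppose there is an $(n/2;b,\zeta)$-flat strategy with curvature $Q$ and height $H$, where $b,\zeta>0$. Put $E=nb^2/(16\Lambda Q)$, and assume that*

$$T\ge1+\frac{H+\zeta}E,\qquad\frac{L\delta}{\varepsilon^2}\ge\frac{3\zeta}E .\tag{5.1}$$

*Then every deterministic method that makes at most $N-2$ queries fails to return an $\varepsilon$-stationary point for some $h$ satisfying Assumption 1 and some $\delta$-accurate oracle.*

*Proof.* Rescaling the variable and the objective preserves $T$ and $L\delta/\varepsilon^2$. We may therefore assume $L=Q$ and $\varepsilon^2=QE=nb^2/(16\Lambda)$. Then (5.1) reads $\Delta\ge E+H+\zeta$ and $\delta\ge3\zeta$. Let $f=\tilde f=\frac L2\|\cdot\|^2$.

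*The answers.* Give the strategy the point $\mathbf y^1=\mathbf 0$, then the queries $\mathbf y^2,\dots,\mathbf y^{N-1}$ of the method (repeating a query if necessary), and finally the output $\mathbf y^N=\mathbf x$. At step $k$, choose $\mathbf z^k\in\partial G_k(\mathbf y^k)$ and set

$$\ell_k(\mathbf y)=\langle\mathbf z^k,\mathbf y\rangle-F_k(\mathbf z^k)-k\zeta/N.$$

Answer the query $\mathbf y^k$ with the germs of $f$ and $\max_{j\le k}\ell_j$.

We have $\ell_k\le G_k-k\zeta/N$, with equality at $\mathbf y^k$. Definition 4.1(b) then gives $\ell_j(\mathbf y^k)<\ell_k(\mathbf y^k)$ for $j>k$. So all answers are germs of the single function $g_0=\max_{j\le N}\ell_j$. With $G=G_{N+1}$, we also have

$$G(\mathbf y^k)-\zeta\le g_0(\mathbf y^k)<G(\mathbf y^k)\qquad(k\in[N]).\tag{5.2}$$

*The hidden piece.* Put $\mathbf z=\mathbf z^N$. Let $U$ be the intersection of $\{\mathbf x,\mathbf z\}^\perp$ with the subspace that flatness provides for $N$ and $\mathbf z$. Then $\dim U\ge n/4$. For $\mathbf u\in U$ with $\|\mathbf u\|\le b$, Fenchel's inequality gives $G(\mathbf y)\ge\langle\mathbf z+\mathbf u,\mathbf y\rangle-F_N(\mathbf z)-\zeta$. Maximizing over $\mathbf u$,

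$$G(\mathbf y)\ge\langle\mathbf z,\mathbf y\rangle-F_N(\mathbf z)+b\|\Pi_U\mathbf y\|-\zeta\quad\text{for all }\mathbf y.\tag{5.3}$$

Draw $\mathbf w$ uniformly from the sphere of radius $\sqrt2\,\varepsilon$ in $U$. On the unit sphere of $\mathbb R^m$, a given coordinate exceeds $s\ge0$ with probability at most $e^{-ms^2/2}$ [1, Lemma 2.2]. Hence, for each $k$,

$$\mathbb P\big(\langle\mathbf w,\mathbf y^k\rangle>b\|\Pi_U\mathbf y^k\|\big)\le\exp\Big(-\frac{nb^2}{16\varepsilon^2}\Big)=e^{-\Lambda}<\frac1N .$$

Fix a vector $\mathbf w$ for which none of these $N$ events occurs, and define

$$\ell(\mathbf y)=\langle\mathbf z+\mathbf w,\mathbf y\rangle-F_N(\mathbf z),\qquad g=\max\{g_0,\ell\},\qquad\tilde g=\max\{g_0,\ell-3\zeta\}.$$

By (5.2) and (5.3), $\ell(\mathbf y^k)\le g_0(\mathbf y^k)+2\zeta$. Thus $\tilde g=g_0$ near every query, and the method outputs $\mathbf x$ when run on $\tilde h=f-\tilde g$. Moreover, $\tilde g\le g\le\tilde g+3\zeta$, so $\tilde h$ is within $\delta$ of $h=f-g$.

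Since $\mathbf w\perp\mathbf x$, we have $\ell(\mathbf x)=G(\mathbf x)>g_0(\mathbf x)$. So $h=f-\ell$ near $\mathbf x$, and

$$\|\nabla h(\mathbf x)\|=\|L\mathbf x-\mathbf z-\mathbf w\|\ge\|\mathbf w\|>\varepsilon .$$

*The initial gap.* The height bound gives $F_k\ge\|\cdot\|^2/(2L)-H$. Hence $f-\ell_k\ge-H$ for all $k$. Since $\mathbf w\perp\mathbf z$,

$$f-\ell\ge F_N(\mathbf z)-\frac{\|\mathbf z+\mathbf w\|^2}{2L}\ge-H-E.$$

Also $h(\mathbf 0)\le\tilde h(\mathbf 0)\le-\ell_1(\mathbf 0)\le\zeta$. Both $h$ and $\tilde h$ therefore have initial gap at most $E+H+\zeta\le\Delta$. ∎

### 5.2. The main results.

One application of Lemma 4.4 to the quadratic strategy gives the first lower bound.

**Theorem 5.1 (near-optimality of coordinate directions).** *Let $T=L\Delta/\varepsilon^2\ge2$ and $\Lambda=\lceil\log(n^2T)\rceil$. Suppose that*

$$n\ge2^{10}\Lambda^5\qquad\text{and}\qquad\delta\ge2^{16}\Lambda^5\,\frac{\varepsilon^2}{n^2L}.$$

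*Then every deterministic method that finds an $\varepsilon$-stationary point of (P) from a $\delta$-accurate oracle makes at least $n^2T/(2^{17}\Lambda^6)$ queries in the worst case.*

*Proof.* Set

$$N=\Big\lfloor\frac{n^2T}{2^{16}\Lambda^6}\Big\rfloor,\qquad p=\Big\lfloor\frac n{20\Lambda}\Big\rfloor\ge\frac n{40\Lambda},\qquad b=\chi=1,\qquad A=8\Lambda^2.$$

Then $N\ge32$, $p\ge2$, $\Lambda\ge7$, and $e^\Lambda\ge\max\{N+1,n\}$. The strategy of Example 4.1 satisfies (4.3) with equality. Lemma 4.4 gives a strategy that is $(d;1,\zeta)$-flat, with

$$d=\Lambda+1+5\Lambda p\le\frac n2,\qquad\zeta=\frac{2A}p\le\frac{640\Lambda^3}n,$$

$$Q=\Lambda+1\le2\Lambda,\qquad H=\Lambda S\le\frac{320\Lambda^4N}n+8\Lambda^3.$$

In Lemma 5.1 we then have $E\ge n/(32\Lambda^2)$. Consequently

$$\frac HE\le\frac{10240\Lambda^6N}{n^2}+\frac{256\Lambda^5}n\le\frac T4+\frac14,\qquad\frac{3\zeta}E\le\frac{2^{16}\Lambda^5}{n^2}\le\frac14 .$$

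Since $T\ge2$, condition (5.1) holds. At least $N-1\ge n^2T/(2^{17}\Lambda^6)$ queries are therefore needed. ∎

To handle more accurate oracles, we feed the output of Lemma 4.4 back into that lemma. When $N$ is polynomially smaller than $n^2$, each round reduces $\zeta$ by a power of $n$ and reduces $b$ only by a logarithmic factor.

**Theorem 5.2 (arbitrary polynomial accuracy).** *For every $K>0$ and $\gamma\in(0,1)$ there is $n_0$ with the following property. If $n\ge n_0$, $T\ge2$, and $\delta\ge n^{-K}\varepsilon^2/L$, then every deterministic method that finds an $\varepsilon$-stationary point of (P) from a $\delta$-accurate oracle makes at least $n^{2-\gamma}$ queries in the worst case.*

*Proof.* In this proof, set

$$N=\lceil n^{2-\gamma}\rceil+2,\qquad\Lambda=\lceil2\log n\rceil,\qquad p=\lfloor n^{1-\gamma/4}\rfloor,\qquad\chi=\frac Np+1 .$$

For large $n$, the standing conditions of section 4.2 hold, $\chi=O(n^{1-3\gamma/4})$, and $2\chi/p\le n^{-\gamma/3}$. Define

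$$b_j=\frac{\sqrt2}{(4\Lambda)^j},\qquad A_j=\Big(\frac{2\chi}p\Big)^j .$$

We construct $(d_j;b_j,A_j)$-flat strategies with curvatures $Q_j$ and heights $H_j$. Example 4.1 provides the case $j=0$, with $d_0=Q_0=1$ and $H_0=0$.

Given the $j$th strategy, apply Lemma 4.4 with $A=A_j$ and $b=b_{j+1}$. Here $S=\chi A_j$, so the right-hand side of (4.3) equals $b_j$ on $[A,S]$, and (4.3) holds. The result is $(d_{j+1};b_{j+1},A_{j+1})$-flat, with

$$d_{j+1}=(\Lambda+1)d_j+5\Lambda p,\qquad Q_{j+1}=(\Lambda+1)Q_j,\qquad H_{j+1}=(\Lambda+1)H_j+\Lambda\chi A_j .$$

Stop at $j=\lceil3K/\gamma\rceil$, which does not depend on $n$. For a constant $C=C(K,\gamma)$, the parameters in Lemma 5.1 then satisfy

$$d_j\le\Lambda^Cn^{1-\gamma/4},\qquad H\le\Lambda^Cn^{1-3\gamma/4},\qquad E\ge n\Lambda^{-C},\qquad\zeta=A_j\le n^{-K}.$$

For large $n$ we obtain $d_j\le n/2$, $H+\zeta\le E$, and $3\zeta/E\le n^{-K}$. Thus (5.1) holds, and Lemma 5.1 applies. ∎

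Inexactness can be removed from the model if the goal is the optimality condition of Theorem 2.1.

**Corollary 5.1 (exact oracles).** *Let $M\ge0$ and $\eta>0$, and put $\varepsilon^2=4(L+M)\eta$ and $\delta=\eta/2$. Whenever these values satisfy the hypotheses of Theorem 5.1 or Theorem 5.2, the corresponding lower bound holds for deterministic methods that find an $(M,\eta)$-stationary point from an exact oracle.*

*In particular, let $M=2nL$, $T=\Delta/(4(2n+1)\eta)\ge2$, and $n\ge2^{21}\Lambda^5$, where $\Lambda=\lceil\log(n^2T)\rceil$. Then the optimal deterministic number of queries lies between*

$$\frac{n\Delta}{2^{21}\Lambda^6\eta}\qquad\text{and}\qquad1+\frac{16n\Delta}\eta .$$

*Proof.* Run such a method on $\tilde h$. By Lemma 2.1(c), its output is $\varepsilon$-stationary for $h$, which proves the first claim. For $M=2nL$ we have $\delta\ge\varepsilon^2/(24nL)$ and $n^2T\ge n\Delta/(12\eta)$. Now apply Theorems 5.1 and 3.1. ∎

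**Remark 5.1 (the hard instances).** In Lemma 5.1, $f$ is the known quadratic $\frac L2\|\cdot\|^2$ and $g$ is a maximum of $N+1$ affine functions. The oracle misreports the constant term of just one of them. Every subgradient that it returns is a $\delta$-subgradient of $g$. The lower bounds therefore also hold in the usual model with $\delta$-accurate values and $\delta$-subgradients.

**Remark 5.2 (limits of the results).** The lower bounds count local queries, so they do not treat an exact global line search as a single operation. We have not optimized the constants or the power of $\Lambda$. For errors below the range of Theorem 5.1, Theorem 5.2 recovers the exponent of $n$ but not the factor $T$. We do not know whether $n^{2-o(1)}T$ queries are necessary at every inverse-polynomial accuracy.
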